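\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage{booktabs,cite,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\DeclareMathOperator{\HD}{HD}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Fej}{Fej}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}

\title{The Qubit Cost of Two-Party Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
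Alabi and Khabiboulline showed that about $2n$ qubits reduce the error of
two-party differentially private Hamming distance from $\Theta(\sqrt n)$ to
$O(1)$, in Klauck's model of honest nonpreemptive players. We determine what
fewer qubits achieve when classical communication is free. For every fixed
$\eps>0$, the number of qubits needed for pure $\eps$-privacy and expected error
$\Delta$ is
\[
 \Theta\!\left(\frac{n}{\Delta^2}\log\Delta\right),
\]
for all $\Delta$ between a large constant and a small multiple of $\sqrt n$.
Constant error therefore requires linearly many qubits, but $O(\log^3n)$ qubits
already give error $\sqrt n/\log n$. A classical protocol needs $\Omega(n)$ ideal
oblivious transfers, or $\Omega(n)$ message bits exempt from the privacy
requirement, to reach the same error.

In our protocol, a short quantum message lets Alice sample noise that is nearly
orthogonal to Bob's input. The lower bound assumes only that the classical
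messages are private, and it tolerates a small constant $\delta$. It rests on a
direct-sum argument and on a lemma showing that local measurements with little
Holevo information are nearly independent given a short classical label.
\end{abstract}

\section{Introduction}

A trusted curator who sees $x,y\in\{0,1\}^n$ can publish their Hamming distance
under $\eps$-differential privacy (DP) with error $O(1/\eps)$~\cite{DMNS06}. If
Alice holds $x$, Bob holds $y$, and each input must be protected from the other
party, the best classical information-theoretic error is $\Theta(\sqrt n)$ for
constant $\eps$~\cite{MMPRTV10,HMST22}.

Alabi and Khabiboulline~\cite{AK26} recently closed this gap with quantum
communication. They work with Klauck's honest nonpreemptive (KHNP)
players~\cite{Kla04}, who may keep whatever they like but must send the prescribed
messages and finish the protocol. Their protocol sends a non-orthogonal encoding
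of Alice's entire input to Bob and back. It uses $2n+O(\log n)$ qubits and has
constant error.

Two points of a tradeoff are thus known: no qubits give error $\sqrt n$, and
linearly many give error $O(1)$. Qubits are far more expensive to send than bits,
so we ask about the range in between.
\begin{quote}
\emph{If classical communication is free, how many qubits does each level of
accuracy require?}
\end{quote}

There is a reason to expect an all-or-nothing answer. Running the protocol
of~\cite{AK26} on $k$ coordinates and randomized response on the others leaves
error of order $\sqrt{n-k}$. Moreover, the qubits in~\cite{AK26} serve as messages
that the receiver cannot copy, and we will prove that $o(n)$ uncopyable
\emph{classical} bits cannot bring the error down to $o(\sqrt n)$.

In this work we show that qubits behave differently. The optimal error falls
steadily as soon as their number exceeds a multiple of $\log n$, and we determine
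it up to a constant factor for every budget.

\subsection{Contributions}

As in~\cite{AK26}, local operations and sampling are exact and their computational
cost is ignored. Table~\ref{tab:summary} collects the results.

\begin{enumerate}
\item We give a pure $\eps$-private KHNP protocol with error $\Delta$ and
$O(\eps^{-2}(n/\Delta^2)\log\Delta)$ qubits (Theorem~\ref{thm:upper}). When
$\Delta$ is at least a large multiple of $\log n$, a single quantum message
suffices, and it is measured on arrival (Proposition~\ref{prop:one}).
\item We prove a matching lower bound for every fixed $\eps$
(Theorem~\ref{thm:lower}). It allows any interleaving of classical and quantum
messages and a small constant $\delta$.
\item The lower bound survives when the parties also have a small linear number
of oblivious transfers, trusted correlated bits, or erased message bits. This
separates qubits exponentially from each of these resources
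(Corollary~\ref{cor:ot}).
\end{enumerate}

\subsection{Main Results and Implications}

Let $Q_\eps(n,\Delta)$ be the least number of qubits in a pure $\eps$-private KHNP
protocol whose common output has expected error at most $\Delta$ on every input.

\begin{theorem}[Qubit cost. Combines Theorems~\ref{thm:upper}
and~\ref{thm:lower}]
\label{thm:main}
For every $\eps>0$ there are $c,C>0$ such that, whenever $C\le\Delta\le c\sqrt n$,
\[
 c\,\frac{n}{\Delta^2}\log\Delta\le Q_\eps(n,\Delta)\le
 C\,\frac{n}{\Delta^2}\log\Delta .
\]
\end{theorem}

At one end, the qubit count of~\cite{AK26} is optimal up to a constant factor for
constant error, even with unlimited classical help. At the other end,
$\Theta(\log n)$ qubits are necessary and sufficient to improve on the classical
error by a large constant factor. In between, error $n^{1/4}$ costs
$\Theta(\sqrt n\log n)$ qubits.

\begin{table}[t]
\caption{Optimal expected error for fixed $\eps$, with free classical
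communication. Here $c=c(\eps)>0$ is small.}
\label{tab:summary}
\centering\footnotesize
\begin{tabular}{@{}lll@{}}
\toprule
Additional resource & Error & Source\\
\midrule
none & $\Theta(\sqrt n)$ & \cite{MMPRTV10,HMST22}\\
$cn$ oblivious transfers & $\Theta(\sqrt n)$ & Cor.~\ref{cor:ot}\\
$cn$ erased or trusted bits & $\Theta(\sqrt n)$ & Cor.~\ref{cor:ot}\\
$q\le\log n$ qubits & $\Theta(\sqrt n)$ & Cor.~\ref{cor:curve}\\
$\log n\le q\le n$ qubits & $\Theta\bigl(\sqrt{(n/q)\log(2n/q)}\bigr)$
 & Cor.~\ref{cor:curve}\\
$2n+O(\log n)$ qubits & $O(1)$ & \cite{AK26}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Techniques}

From now on we write the inputs as sign vectors $x,y\in\{\pm1\}^n$, so that
$\HD(x,y)=(n-\ip xy)/2$.

\paragraph{Noise orthogonal to the other input}
If Alice publishes $x+a$ for a noise vector $a$, Bob can compute $\ip{x+a}{y}$.
His error is the single number $\ip ay$. We therefore reweight a product noise law
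$\nu$ to
\[
 \pi_y(a)\ \propto\ \nu(a)\,p\bigl(\ip ay/\Delta\bigr)^2,
\]
where $p$ is a positive polynomial with a peak at the origin. If $\log p$ is
Lipschitz, a sample from $\pi_y$ hides each bit of $y$ and still masks each bit of
$x$. Degree $K=O(n/\Delta^2)$ is enough to make $|\ip ay|$ of order $\Delta$.

The amplitudes $\sqrt{\pi_y}$ all lie in one space of dimension at most
$\binom{n+K}{K}$. Bob can thus send them in $O(K\log(n/K))$ qubits, and Alice
obtains $a$ by measuring.

\paragraph{Forcing the measurement}
A curious Alice would prefer a gentler measurement that leaves her some of the
state. Bob prevents this by adding a small random perturbation to the amplitudes.
His possible messages then span all Hermitian operators, so only one measurement
has the prescribed statistics. Its elements have rank one, and Alice is left with
nothing but the outcome. Pure privacy with bounded noise also requires modular
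arithmetic. We correct the few coordinates that wrap around by applying the
guarded round trip of~\cite{AK26} to a sparse vector.

\paragraph{A direct sum over blocks}
For the lower bound we cut the inputs into blocks of length $m=\Theta(\Delta^2)$.
Given the classical transcript, each party has at most $q$ bits of Holevo
information about the other's input, so some block accounts for only $O(qm/n)$
bits. Privacy keeps the bits of that block unpredictable. Accuracy gives the
parties additive shares of its inner product, up to an error much smaller than
$\sqrt m$.

We show that these two properties force $\Omega(\log m)$ bits of Holevo
information. With $k$ bits, the parties' data are nearly independent given a label
of length $2^{O(k)}$. A label much shorter than $m$ leaves the block
unpredictable, and the inner product of independent unpredictable strings has no
accurate additive shares.

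\subsection{Comparison to Previous Lower Bounds}

McGregor et al.~\cite{MMPRTV10} prove error $\Omega(\sqrt n/\log n)$ for every
constant $\eps$ and $\delta=o(1/n)$, and $\Omega(\sqrt n)$ for small constant
$\eps$ and $\delta=0$. Haitner et al.~\cite{HMST22} obtain $\Omega(\sqrt n)$ for
every constant $\eps$ and $\delta\le1/n^2$. These bounds are for classical
protocols, in which independent inputs stay independent given the transcript. One
qubit or one oblivious transfer destroys that property.

Lower bounds on total communication do not answer our question either. Estimating
Hamming distance within $\sqrt n$ takes $\Omega(n)$ bits~\cite{CR12}, but our
parties may send any number of bits, and a private transcript can carry
$\Omega(n)$ bits of information. A lower bound has to exploit the way privacy
spreads this information over the coordinates.

\subsection{Organization of the Paper}

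Section~\ref{sec:related} reviews related work and Section~\ref{sec:prelim} fixes
the models. Section~\ref{sec:ideal} constructs the noise distribution, and
Section~\ref{sec:protocol} realizes it in the KHNP model. Section~\ref{sec:lower}
proves the lower bound and derives the separations. Sections~\ref{sec:discussion}
and~\ref{sec:conclusion} discuss the scope of the results.

\section{Related Work}
\label{sec:related}

\subsection{Differential privacy in two-party computation}

The closest work is~\cite{AK26}. We take from it the privacy model,
cyclic-geometric noise, and the guarded round trip with its equal-Gram analysis.
The device of adding a common component to every message goes back to
Klauck~\cite{Kla04}.

Accurate computationally private protocols for inner product imply key
agreement~\cite{HMST22}, and sufficiently accurate ones imply oblivious
transfer~\cite{HMSTY25}. Those results identify a necessary primitive, whereas
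Corollary~\ref{cor:ot} bounds the number of calls to it. For secure function
evaluation, such counts are studied in~\cite{WW14}. The step of turning an
estimate of the inner product into local shares also appears in~\cite{HMST22}.

Lemma~\ref{lem:sources} follows the method of~\cite{MMPRTV10}, who bound high
moments of Fourier sums over Santha--Vazirani sources. We need a version with
arbitrary local phases and with sources that are unpredictable only on average.

\subsection{Quantum sampling and hybrid communication}

Ambainis et al.~\cite{ASTVW03} discovered that a low-rank matrix of amplitudes
allows two parties to sample with exponentially fewer qubits than bits; see
also~\cite{JSWZ13}. Our first message applies this principle. Further separations
whose classical bounds analyze inner products of sign vectors appear
in~\cite{Mon19,ADGG26}. States whose amplitudes are a low-degree polynomial of an
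objective function are central to decoded quantum interferometry~\cite{DQI}. Pure
privacy adds two requirements to these ideas: pointwise control of likelihood
ratios, and control of what the receiver retains.

Wu, Yang, and Yao~\cite{WYY25} prove tradeoffs between bits and qubits for
computing composed functions, with a deterministic classical phase followed by a
quantum phase and no privacy constraint. The conditioning in our direct sum is
that of Barak et al.~\cite{BBCR13}. The first step of Lemma~\ref{lem:label} is a
variant of the substate theorem~\cite{JRS09} in which one marginal is kept fixed,
as in partial smoothing~\cite{ABJT20}.

\section{Models and QDP Preliminaries}
\label{sec:prelim}

Two inputs are adjacent if they differ in one coordinate. We write $\log$ for the
binary logarithm and measure entropy in bits.

\begin{definition}[QDP~\cite{AK26}]
States $\rho_x$ are $(\eps,\delta)$-quantum differentially private (QDP) in $x$ if
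$\Tr(\rho_x-e^\eps\rho_{x'})_+\le\delta$ for all adjacent $x,x'$. Pure $\eps$-QDP
is the case $\delta=0$.
\end{definition}

For classical states this is ordinary DP. Applying a channel, or mixing with
weights that do not depend on $x$, preserves it.

\begin{definition}[KHNP privacy~\cite{Kla04,AK26}]
\label{def:khnp}
Inputs and private random tapes are classical. A \emph{KHNP strategy} takes part
in every round. For each value of its input and tape, and each sequence of pure
messages that it could have received, its next message has the prescribed density
operator. Its local operations are otherwise unrestricted. A protocol is
\emph{$(\eps,\delta)$-KHNP-QDP} if, whenever one party follows it and the other
uses a KHNP strategy, the final state of the latter is $(\eps,\delta)$-QDP in the
input of the former.
\end{definition}

\begin{definition}[Hybrid protocols]
A \emph{$(q,s)$-protocol} has finitely many rounds and three kinds of
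communication: any finite number of \emph{public} bits, at most $s$ \emph{hidden}
bits, and at most $q$ qubits. A shared initial pure state of Schmidt rank $2^k$
counts as $k$ qubits. The protocol is \emph{$(\eps,\delta)$-transcript private} if
the sequence $T$ of public bits is $(\eps,\delta)$-DP in $x$ for each $y$, and in
$y$ for each $x$.
\end{definition}

Hidden bits only serve to strengthen the lower bound. Our protocols, and those in
the definition of $Q_\eps$, have $s=0$. Following the protocol while copying its
classical messages is a KHNP strategy. Hence KHNP privacy implies transcript
privacy.

If a measurement on a system $\sA$ has outcome $X$, then $I(X;\sB)$ denotes the
Holevo information of another system $\sB$ about $X$. It obeys the chain rule and
data processing, and is at most the logarithm of the rank of the state of
$\sB$~\cite{Wat18}. We also use two facts about finite-dimensional spaces.
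\begin{itemize}
\item \emph{Douglas's lemma}~\cite{Dou66}. If $GG^\dagger\preceq HH^\dagger$, then
$G=HC$ for a matrix $C$ with $\|C\|\le1$.
\item \emph{Uhlmann's theorem}~\cite{Wat18}. Suppose that
$\xi,\xi'\in\sA\otimes\sB$ have the same marginals on $\sB$ as
$\eta,\eta'\in\sA'\otimes\sB$, respectively. The vectors need not be normalized.
Then $\|O\xi-\xi'\|\le\|\eta-\eta'\|$ for some unitary $O$ on $\sA$.
\end{itemize}

\section{The Ideal Noise Distribution}
\label{sec:ideal}

In this section and the next, implied constants are absolute. Fix $0<\eps\le1$
and put $\alpha=\eps/8$. Fix a scale $h\ge2$ and an integer $L$ with
\begin{equation}
 L\ge\frac{2\ln h}{\alpha},\qquad \frac{1000L}{\eps}\le h\le\sqrt n .
 \label{eq:params}
\end{equation}
Let $M=2L+1$, and let $K$ be the least even integer that is at least
$768n/(\alpha h)^2$. Then $\alpha h\ge125$ and
\begin{equation}
 \frac{8n}{h^2}\le K\le n,\qquad K=O\!\left(\frac{n}{\eps^2h^2}\right).
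 \label{eq:K}
\end{equation}
On $\Omega=\{-L,\dots,L\}^n$, let $\nu(a)\propto e^{-\alpha\|a\|_1}$. Each
coordinate is cyclic-geometric on $\mathbb Z_M$.

We would like to reweight $\nu$ using the function
\[
 g(t)=\frac{\cosh1-\cos t}{1+t^2}=\int_0^1\sinh(1-r)\cos(rt)\,dr ,
\]
which satisfies $\frac12\le(1+t^2)g(t)\le3$. Pure privacy needs a polynomial
substitute whose logarithm is Lipschitz on the whole real line, including the
region where it no longer approximates $g$.

\begin{lemma}[A log-Lipschitz polynomial]
\label{lem:poly}
For each even $K\ge2$ there is a real polynomial $p$ of degree $K$ such that, for
all real $t$,
\[
 g(t)+\frac{t^K}{K!}\le p(t)\le g(t)+\frac{3t^K}{K!},
 \qquad |p'(t)|\le30\,p(t).
\]
\end{lemma}

\begin{proof}
The integral shows that all derivatives of $g$ are bounded by $1$. The closed form
gives $|g'|\le3g$. Let $p$ be the Taylor polynomial of $g$ of order $K-1$ at zero,
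plus $2t^K/K!$. Taylor's theorem gives the two-sided bound, as well as
\[
 |p'(t)|\le3g(t)+3\,\frac{|t|^{K-1}}{(K-1)!}.
\]
If $|t|\ge K/10$, the last fraction is at most $10t^K/K!$. If $|t|<K/10$, it is at
most
\[
 10(e/10)^K\le\frac1{1+K^2/100}\le2g(t).
\]
In both cases $|p'(t)|\le30p(t)$.
\end{proof}

Let $\mathcal P$ be the space of complex functions on $\Omega$ given by
polynomials of total degree at most $K$, with the inner product of $L^2(\nu)$.
Then
\begin{equation}
 \dim\mathcal P\le\binom{n+K}{K}\le\left(\frac{2en}{K}\right)^{K}.
 \label{eq:dim}
\end{equation}
The polynomial $p$ has a positive minimum $p_{\min}$ on $\mathbb R$. Choose a
basis $(f_j)$ of $\mathcal P$, scaled so that
$\sum_j\|f_j\|_\infty\le\eps p_{\min}/100$. Let $\mathcal T$ be the finite set of
combinations of the $f_j$ with coefficients in $\{0,\pm1,\pm\ii\}$. For
$\tau\in\mathcal T$, define
\begin{align*}
 F_{y,\tau}(a)&=p\bigl(\ip ay/h\bigr)+\tau(a),\\
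 \pi_{y,\tau}(a)&=\nu(a)\,|F_{y,\tau}(a)|^2\big/\E_\nu|F_{y,\tau}|^2 .
\end{align*}
Note that $F_{y,\tau}\in\mathcal P$. Let $J(a)$ be the number of coordinates with
$|a_i|=L$.

\begin{theorem}[Ideal privacy and accuracy]
\label{thm:ideal}
Fix $\tau\in\mathcal T$, draw $a\sim\pi_{y,\tau}$, and let $u\in\Omega$ be the
reduction of $x+a$ modulo $M$. Then $u$ is $(\eps/2)$-DP in $x$ and in $y$.
Moreover,
\[
 \E|\ip ay|=O(h),\qquad \E\,(J(a)-K)_+=O(1).
\]
\end{theorem}

\begin{proof}
Changing one coordinate of $a$ or of $y$ changes $\ip ay$ by at most $2L$. By
Lemma~\ref{lem:poly}, this changes $p(\ip ay/h)^2$ by a factor of at most
$e^{120L/h}\le e^{\eps/8}$. The perturbation contributes a further factor of at
most $\bigl(\frac{1+\eps/100}{1-\eps/100}\bigr)^2\le e^{\eps/20}$. So
$|F_{y,\tau}(a)|^2$ changes by a factor of at most $e^{\eps/4}$.

Fix $u$. Flipping $x_i$ shifts the corresponding $a_i$ by two steps around the
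cycle, which changes $\nu(a)$ by a factor of at most $e^{2\alpha}=e^{\eps/4}$.
Flipping $y_i$ leaves $\nu(a)$ unchanged and changes the normalization by a factor
of at most $e^{\eps/4}$. In each case the likelihood ratio is at most
$e^{\eps/2}$.

For accuracy, write $F=F_{y,\tau}$, $\pi=\pi_{y,\tau}$, and $S=\ip ay/h$. We first
work under $\nu$. The coordinates are independent and symmetric, with
$\Pr[|a_i|\ge t]\le2e^{-\alpha t}$. Hence $\E|a_i|^r\le2\,r!/\alpha^r$, and
$\E e^{\lambda a_i}\le e^{3\lambda^2/\alpha^2}$ for $|\lambda|\le\alpha/2$. By the
choice of $K$,
\[
 \E_\nu S^2\le K,\qquad \E_\nu e^{16|S|}\le2e^K .
\]
The remainder $R=3S^K/K!$ is at most $3\cdot4^{-K}e^{4|S|}$. Therefore
$\E_\nu R^4=O(64^{-K})$. Since $g(S)/2\le|F|\le2(g(S)+R)$, we also get
$\E_\nu|F|^4=O(1)$.

Put $\sigma=\Pr_\nu[|S|\le2]$. We claim that
\begin{equation}
 \Pr\nolimits_\nu[z\le S\le z+1]\le\sigma\quad\text{for all }z\ge0 .
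 \label{eq:reflect}
\end{equation}
Indeed, $S$ is a sum of independent symmetric steps of size at most $L/h\le1$.
Negate all steps after the first time that the partial sum is at least $z/2$. This
preserves the law, and it sends an endpoint in $[z,z+1]$ into $[-1,2]$.

By \eqref{eq:reflect}, symmetry, and Chebyshev's inequality,
$\sigma=\Omega(K^{-1/2})$. Also $\E_\nu|F|^2=\Omega(\sigma)$. Summing
\eqref{eq:reflect} over unit intervals gives $\E_\nu[|S|g(S)^2]=O(\sigma)$, and
Cauchy--Schwarz gives
\[
 \E_\nu[|S|R^2]=O(\sqrt K\,8^{-K})=O(\sigma).
\]
Dividing by $\E_\nu|F|^2$ proves $\E_\pi|S|=O(1)$.

Finally, for any function $f\ge0$, Cauchy--Schwarz gives
\begin{equation}
 \E_\pi f\le\frac{(\E_\nu|F|^4\;\E_\nu f^2)^{1/2}}{\E_\nu|F|^2}
 =O\bigl((K\,\E_\nu f^2)^{1/2}\bigr).
 \label{eq:transfer}
\end{equation}
Under $\nu$, the count $J$ is binomial with mean at most
$2ne^{-\alpha L}\le2n/h^2\le K/4$. So $f=(J-K)_+$ satisfies
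$\E_\nu f^2\le\E_\nu e^{J-K}\le e^{-K/2}$, and \eqref{eq:transfer} gives
$\E_\pi f=O(1)$.
\end{proof}

\section{A KHNP Realization with Few Qubits}
\label{sec:protocol}

\subsection{The protocol}

Let $\ket{\psi_{y,\tau}}$ be the unit vector of $\mathcal P$ obtained by
normalizing $F_{y,\tau}$. For $a\in\Omega$, define an operator $E_a$ on
$\mathcal P$ by
\[
 \bra FE_a\ket F=\nu(a)|F(a)|^2 .
\]
These operators have rank one and sum to the identity. Measuring
$\ket{\psi_{y,\tau}}$ with them yields a sample from $\pi_{y,\tau}$.

Let $\mathcal S$ be the set of vectors in $\{0,\pm1\}^n$ with at most $K$ nonzero
entries. Write $\clip$ for projection onto $[-n,n]$. Put $\kappa=1/n$ and
$\beta=\eps/(6M)$. The protocol is Algorithm~\ref{alg:main}. Steps 4--6 are the
guarded round trip of~\cite{AK26}, applied to an element of $\mathcal S$.

\begin{algorithm}
\caption{Nearly Orthogonal Noise for Pure KHNP-QDP}
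\label{alg:main}
\begin{algorithmic}[1]
\Require Alice has $x\in\{\pm1\}^n$; Bob has $y\in\{\pm1\}^n$.
\State Alice samples an integer $A$ and Bob samples an integer $B$, each with
$\Pr[k]\propto e^{-\beta|k|}$. Bob also samples $\tau\in\mathcal T$ uniformly.
\State \textbf{Bob $\to$ Alice:} the state $\ket{\psi_{y,\tau}}$.
\State Alice measures $(E_a)$ and writes
\[
 x+a=u+Mw,\qquad u\in\Omega,\ w\in\{0,\pm1\}^n .
\]
She forms $\tilde w\in\mathcal S$ by keeping the first $K$ nonzero entries of $w$.
\State \textbf{Alice $\to$ Bob:} the classical vector $u$ and the state
\[
 \sqrt{1-\kappa}\ket{\tilde w}+\sqrt\kappa\ket\bot .
\]
\State \textbf{Bob $\to$ Alice:} the image of that state under the isometry
$\ket\bot\mapsto\ket\bot\ket0$ and, for $v\in\mathcal S$,
\[
 \ket v\mapsto\ket v\ket{\clip(\ip{u+Mv}{y}+B)} .
\]
\State Alice measures both registers. On outcome $\bot$ she sets $Z=0$. Otherwise
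she reads $Z'$ from the second register and sets $Z=\clip(Z'+A)$.
\State \textbf{Alice $\to$ Bob:} $Z$. Both output $\widehat d=(n-Z)/2$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy and accuracy}

\begin{theorem}[Upper bound]
\label{thm:upper}
There is an absolute constant $C$ with the following property. For $0<\eps\le1$
and $C\eps^{-2}\log(2/\eps)\le\Delta\le\sqrt n$, there is a pure $\eps$-KHNP-QDP
protocol whose common output has expected error at most $\Delta$ on every input.
It has four messages and uses at most $C\eps^{-2}(n/\Delta^2)\log\Delta$ qubits.
\end{theorem}

For $\eps>1$, the protocol for $\eps=1$ applies.

\begin{proof}
Run Algorithm~\ref{alg:main} with $h=\Delta/C_0$ and
$L=\lceil2\ln h/\alpha\rceil$, where $C_0\ge1$ is an absolute constant fixed
below. Condition \eqref{eq:params} holds if $C$ is large in terms of $C_0$.
Throughout, let $Z'=\clip(\ip{u+M\tilde w}{y}+B)$. Note that $\tilde w$ is a
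function of $x$ and $u$.

\emph{Alice's view.} Fix $x$, $A$, and a KHNP strategy for Alice. On each state
$\ket{\psi_{y,\tau}}$, she must send $u$ with the prescribed distribution. For
fixed $x$, the vectors $u$ and $a$ determine each other. By
Claim~\ref{clm:measure} below, her entire output state given $u$ does not depend
on $(y,\tau)$. Given $u$, the register she sends is in the prescribed pure state,
so it is in a product with what she keeps. Bob's reply is then determined by
$\tilde w$ and $Z'$.

Her final state is therefore obtained from $(u,Z')$ by a channel that does not
depend on $y$. By Theorem~\ref{thm:ideal}, $u$ is $(\eps/2)$-DP in $y$. Given $u$,
flipping $y_i$ changes $\ip{u+M\tilde w}{y}$ by at most $2(L+M)\le3M$. The noise
$B$ thus makes $Z'$ conditionally $(\eps/2)$-DP. Hence her view is $\eps$-QDP.

\emph{Bob's view.} Fix $y$, $\tau$, $B$, and a KHNP strategy for Bob. His first
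message is the prescribed pure state, so it is in a product with what he keeps.
Now fix $u$. Any two distinct states that he could receive in Step 4 have inner
product $\kappa$, and so do the corresponding prescribed replies. By
Claim~\ref{clm:gram}, what he keeps after Step 5 does not depend on $\tilde w$. It
is in a product with his reply, which is pure.

His final state is therefore obtained from $(u,Z)$ by a channel that does not
depend on $x$. Again $u$ is $(\eps/2)$-DP in $x$. We have $w_i=1$ exactly when
$(x_i,u_i)=(1,-L)$, and $w_i=-1$ exactly when $(x_i,u_i)=(-1,L)$. So for fixed
$u$, flipping $x_i$ adds or removes at most one nonzero entry of $w$. This changes
$\tilde w$ by at most $2$ in $\ell_1$ norm, and $Z'$ by at most $2M$. The noise
$A$ makes $\clip(Z'+A)$ conditionally $(\eps/3)$-DP. The fallback has probability
$\kappa$ on every input. Hence his view is $\eps$-QDP.

\emph{Accuracy.} We have
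\[
 \ip{u+M\tilde w}{y}=\ip xy+\ip ay-M\ip{w-\tilde w}{y},
\]
and $\|w-\tilde w\|_1\le(J(a)-K)_+$. Clipping never increases the distance to
$\ip xy$. Thus $\E|Z-\ip xy|$ is at most
\[
 \E|\ip ay|+M\,\E(J-K)_++\E|A|+\E|B|+2n\kappa .
\]
By Theorem~\ref{thm:ideal} and \eqref{eq:params}, this is $O(h+M/\eps)=O(h)$.
Choose $C_0$ so that it is at most $C_0h=\Delta$.

\emph{Communication.} Both $\dim\mathcal P$ and $|\mathcal S|$ are at most
$(2en/K)^K$. By \eqref{eq:K}, the three quantum messages have
$O(K\log h+\log n)$ qubits in total. This is the claimed bound, because
$\log n=O((n/h^2)\log h)$ for $2\le h\le\sqrt n$.
\end{proof}

\begin{claim}[Measurement rigidity]
\label{clm:measure}
Suppose that a quantum instrument on $\mathcal P$ has outcome law $\pi_{y,\tau}$
on input $\ket{\psi_{y,\tau}}$, for some $y$ and all $\tau\in\mathcal T$. Then its
output state given the outcome does not depend on its input state.
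\end{claim}

\begin{proof}
Let $(G_j)$ be the Kraus operators for outcome $a$, and put
$H=\sum_jG_j^\dagger G_j-E_a$. The quadratic form of $H$ vanishes at $F_{y,0}$ and
at $F_{y,0}\pm\tau$ for every $\tau\in\mathcal T$. By the parallelogram identity,
it vanishes on $\mathcal T$. This set contains $f_j$, $f_j+f_k$, and $f_j+\ii f_k$
for all $j\ne k$, so $H=0$.

Write $E_a=\ket\phi\!\bra\phi$. Each $G_j$ annihilates $\phi^\perp$, so
$G_j=\ket{v_j}\!\bra\phi$ for some vector $v_j$. Given outcome $a$, the output is
proportional to $\sum_j\ket{v_j}\!\bra{v_j}$.
\end{proof}

\begin{claim}[Equal-Gram principle~\cite{AK26,Kla04}]
\label{clm:gram}
If a channel maps pure states $\xi_i$ to pure states $\eta_i$, and
$\braket{\xi_i|\xi_j}=\braket{\eta_i|\eta_j}\ne0$ for all $i,j$, then the state of
its environment does not depend on $i$.
\end{claim}

\begin{proof}
A dilation maps $\xi_i$ to $\eta_i\otimes e_i$ for unit vectors $e_i$. It
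preserves inner products, so $\braket{e_i|e_j}=1$.
\end{proof}

\subsection{Variations}

The round trip is needed only for very small error.

\begin{proposition}[One quantum message]
\label{prop:one}
If in addition $\Delta\ge C\eps^{-2}\log n$, for a large enough absolute $C$, the
guarantees of Theorem~\ref{thm:upper} hold for a three-message protocol in which
only the first message is quantum.
\end{proposition}

\begin{proof}
Take $L=\lceil2\ln n/\alpha\rceil$, which now satisfies \eqref{eq:params}. Alice
sends only $u$, and Bob announces $Z=\clip(\ip uy+B)$. Privacy follows from
Theorem~\ref{thm:ideal} and Claim~\ref{clm:measure} as before. Wraparound adds at
most $MJ(a)$ to the error. Since $\E_\nu J\le2/n$, we have $\E_\nu J^2=O(1/n)$,
and \eqref{eq:transfer} gives $\E_\pi J=O(1)$.
\end{proof}

\section{The Matching Lower Bound}
\label{sec:lower}

\begin{theorem}[Lower bound]
\label{thm:lower}
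For every $\eps>0$ there is $c>0$ with the following property. Let $\delta\le c$,
$s\le cn$, and $2\le\Delta\le c\sqrt n$. Suppose that in an
$(\eps,\delta)$-transcript private $(q,s)$-protocol, Bob estimates $\HD(X,Y)$ with
expected error at most $\Delta$ on independent uniform inputs. Then
\[
 q\ge c\,\frac n{\Delta^2}\log\Delta .
\]
\end{theorem}

Bob's estimate need not be private or known to Alice. Constants in this section
may depend on $\eps$.

\subsection{Unpredictable strings}

Put $\mu=1/(1+e^\eps)$, and let $b(t)$ be the distance from $t$ to the interval
$[\mu,1-\mu]$. Let $V\in\{\pm1\}^m$ be a random string whose positions are read in
a specified order, and let $V_{\prec i}$ be the part read before position $i$. The
\emph{excess bias} of $V$ given $W$ is
\[
 \ex(V\mid W)=\frac1m\sum_{i=1}^m
 \E\,b\bigl(\Pr[V_i=1\mid V_{\prec i},W]\bigr).
\]
We write $\ex(V)$ when there is no conditioning. A Santha--Vazirani source with
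parameter $\mu$ has excess bias zero.

\begin{lemma}[Excess bias]
\label{lem:excess}
For all finite random variables $W$ and $U$,
\[
 \ex(V\mid W)\le\ex(V\mid W,U)\le\ex(V\mid W)+\sqrt{H(U)/m}.
\]
For an $(\eps,\delta)$-transcript private protocol on uniform inputs,
$\ex(X\mid Y,T)$ and $\ex(Y\mid X,T)$ are at most $\delta$.
\end{lemma}

\begin{proof}
The first inequality holds because $b$ is convex. By Pinsker's inequality,
conditioning on $U$ changes the $i$th probability by at most
$I(V_i;U\mid V_{\prec i},W)^{1/2}$ in expectation. These informations sum to at
most $H(U)$, and $b$ is $1$-Lipschitz. Concavity of the square root gives the
second inequality.

For the last statement, convexity allows us to condition on all input bits except
$X_i$. Let $P_\pm$ be the two resulting laws of $T$. The expectation of $b$ is
then
\[
 \frac{\sum_t(P_+(t)-e^\eps P_-(t))_++(P_-(t)-e^\eps P_+(t))_+}{2(1+e^\eps)},
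\]
which is at most $\delta$. The case of $Y$ is symmetric.
\end{proof}

\begin{lemma}[Independent sources]
\label{lem:sources}
There are constants $C_1,C_2$ such that the following holds for all large $m$,
with $\theta=\sqrt{C_1/m}$. If $X,Y\in\{\pm1\}^m$ are independent, each with its
own reading order, and $f_A,f_B$ are complex functions bounded by $1$, then
\[
 \bigl|\E f_A(X)f_B(Y)e^{\ii\theta\ip XY}\bigr|
 \le\tfrac15+C_2\bigl(\ex(X)+\ex(Y)\bigr).
\]
\end{lemma}

\begin{proof}
Choose an integer $\ell\ge2$, and then $0<\gamma_0\le1/2$, with
\[
 \frac{\ell+1}{\ell-1}\le e^{\mu/24},\qquad \ell^{2\gamma_0}\le e^{\mu/24}.
\]
Let $t=\lceil8\ln(2\ell^2)/(\mu\theta^2)\rceil$. Choose $C_1$ so that
$100^t\le e^{\mu m/24}$ for large $m$. We may also assume $\ell\theta\le\pi/2$.

Call a position of a string \emph{weak} if its conditional probability, given the
earlier positions, lies outside $[\mu/2,1-\mu/2]$. Call a string \emph{typical} if
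it has at most $\gamma_0m$ weak positions. By Markov's inequality, $X$ is atypical
with probability at most $C_2\ex(X)$, where $C_2=2/(\mu\gamma_0)$, and likewise
for $Y$. It therefore suffices to prove the bound $1/5$ when $f_A$ and $f_B$
vanish on atypical strings. A typical value of $X$ has probability at most
$(1-\mu/2)^{m/2}\le e^{-\mu m/4}$.

For $v\in\mathbb Z^m$, put $\varphi(v)=\E f_B(Y)e^{\ii\theta\ip vY}$. Let
$Y^1,\dots,Y^{2t}$ be independent copies of $Y$, and put
$\Sigma=\sum_{r\le t}Y^r-\sum_{r>t}Y^r$. Let $\mathcal G$ be the event that all
copies are typical. The Fej\'er kernel
\[
 \Fej(z)=\sum_{|k|<\ell}\Bigl(1-\frac{|k|}\ell\Bigr)e^{\ii kz}
\]
takes values in $[0,\ell]$. Expanding $|\varphi(v)|^{2t}$ in terms of the copies
gives
\begin{align}
 &\Bigl(1-\frac1\ell\Bigr)^m\sum_{x\in\{\pm1\}^m}|\varphi(x)|^{2t}\notag\\
 &\qquad\le\sum_{v\in\mathbb Z^m}|\varphi(v)|^{2t}
   \prod_i\Bigl(1-\frac{|v_i|}\ell\Bigr)_+\notag\\
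 &\qquad\le\E\Bigl[\mathbf 1_{\mathcal G}\prod_i\Fej(\theta\Sigma_i)\Bigr].
 \label{eq:fejer}
\end{align}

Reveal the copies one position at a time, in the reading order of $Y$. Call a
position \emph{crowded} if it is weak in more than $t$ copies. This is determined
by the earlier positions. If a position is not weak in a given copy, and
$0<|k|<\ell$, the conditional characteristic function of that bit at $k\theta$ has
modulus at most
\[
 (1-\mu\sin^2k\theta)^{1/2}\le e^{-\mu\theta^2/8}.
\]
At an uncrowded position, the conditional mean of $\Fej(\theta\Sigma_i)$ is
therefore at most $1+2\ell e^{-\mu\theta^2t/8}\le1+1/\ell$. So the product over
uncrowded positions has mean at most $(1+1/\ell)^m$. On $\mathcal G$ there are at
most $2\gamma_0m$ crowded positions. Hence \eqref{eq:fejer} is at most
$\ell^{2\gamma_0m}(1+1/\ell)^m$.

It follows that at most $100^te^{\mu m/12}\le e^{\mu m/8}$ strings $x$ have
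$|\varphi(x)|>1/10$. The typical ones among them have total probability at most
$e^{-\mu m/8}\le1/10$. Thus $|\E f_A(X)\varphi(X)|\le1/5$.
\end{proof}

\subsection{From Holevo information to a classical label}

The next lemma places no bound on the dimension or the entanglement of the state.
This matters because a block inherits a small share of the Holevo information, but
may inherit all of the entanglement.

\begin{lemma}[Near independence]
\label{lem:label}
There is an absolute constant $C_3$ with the following property. Let
$\Psi\in\sA\otimes\sB$ be a finite-dimensional pure state. Let $V$ and $W$ be the
outcomes of projective measurements on $\sA$ and $\sB$, with joint law $P$.
Suppose that $I(V;\sB)\le k$ and $I(W;\sA)\le k$, where $k\ge1$ and each quantity
is computed with only one side measured. Then there is a function $U=U(V)$ with
$H(U)\le2^{C_3k}$ and
\[
 \sum_{v,w}\bigl|P(v,w)-P(v)P(w\mid U(v))\bigr|\le\frac1{10}.
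\]
\end{lemma}

\begin{proof}
Put $\zeta=1/280$, $\lambda=2^{(k+1)/\zeta^2}$, and $\Lambda=\lambda/\zeta^2$.
Discard outcomes of probability zero.

\emph{Step 1: flattening the measurements.} Let $\Psi_v$ be the normalized state
after outcome $v$. Let $\rho_v$ and $\rho$ be the marginals of $\Psi_v$ and $\Psi$
on $\sB$. Put $\Gamma_v=(\rho_v-\lambda\rho)_+$. The support of $\Gamma_v$ has
some probability $t\ge\Tr\Gamma_v$ under $\rho_v$, and probability at most
$t/\lambda$ under $\rho$. Data processing gives
$D(\rho_v\|\rho)\ge t\log\lambda-1$. Averaging over $v$ yields
\[
 \sum_vP(v)\Tr\Gamma_v\le\frac{k+1}{\log\lambda}=\zeta^2 .
\]

Regard vectors as matrices with rows indexed by $\sB$, so that
$\Psi_v\Psi_v^\dagger\preceq\lambda\Psi\Psi^\dagger+\Gamma_v$. Douglas's lemma
gives $\Psi_v=\sqrt\lambda\,\Psi C+\Gamma_v^{1/2}C'$ with $\|C\|,\|C'\|\le1$.
Multiplication on the right acts on $\sA$. So there is an operator $T_v$ on $\sA$
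with
\[
 \|T_v\|\le\sqrt\lambda,\qquad\|T_v\Psi-\Psi_v\|^2\le\Tr\Gamma_v .
\]
Using a new outcome register, define
\begin{align*}
 G&=\sum_v\sqrt{P(v)}\ket v\otimes T_v+\zeta\ket\bot\otimes I,\\
 \Phi&=\sum_v\sqrt{P(v)}\ket v\otimes\Psi_v .
\end{align*}
Then $\|G\Psi-\Phi\|\le\sqrt2\zeta$. Since $|G|\succeq\zeta I$, the map
$G_0=G|G|^{-1}$ is an isometry whose $v$th block has squared norm at most
$\Lambda P(v)$.

The vectors $\Psi$ and $|G|\Psi$ have the same marginals on $\sB$ as $\Phi$ and
$G\Psi$. Uhlmann's theorem gives a unitary $O$ on $\sA$ with
$\|O\Psi-|G|\Psi\|\le\sqrt2\zeta$. Hence $\|G_0O\Psi-\Phi\|\le3\zeta$.

Applying $G_0O$ and reading the outcome register is a POVM on $\sA$, with elements
$M_v$ and $M_\bot$, such that $\|M_v\|\le\Lambda P(v)$. Substituting it for
Alice's measurement changes the joint law with any measurement of $\sB$ by at most
$6\zeta$ in $\ell_1$ norm. The same construction on $\sB$ gives elements $N_w$
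with $\|N_w\|\le\Lambda P(w)$. After both substitutions, the matrix
\[
 P'(v,w)=\braket{M_v\Psi|N_w\Psi}
\]
is within $12\zeta$ of $P$ in entrywise $\ell_1$ norm.

\emph{Step 2: reducing the rank.} We have $\sum_v\|M_v\Psi\|^2/P(v)\le\Lambda^2$,
and likewise for the $N_w$. So the real matrix $P'(v,w)/\sqrt{P(v)P(w)}$ is a
product of two matrices of Frobenius norm at most $\Lambda$. Its trace norm is at
most $\Lambda^2$. Keep its $r=\lceil\Lambda^4/\zeta^2\rceil$ largest singular
values. The discarded part has squared Frobenius norm at most
$\Lambda^4/r\le\zeta^2$. Multiplying back by $\sqrt{P(v)P(w)}$ and applying
Cauchy--Schwarz, we obtain a real matrix of rank at most $r$ within $13\zeta$ of
$P$ in $\ell_1$ norm. Let $\mathcal R$ be its row space.

\emph{Step 3: rounding the rows.} The mean $\ell_1$ distance from
$P(\cdot\mid V)$ to $\mathcal R$ is at most $13\zeta$. A point of $\mathcal R$
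nearest to a probability vector has norm at most $2$. The ball of radius $2$ in
$\mathcal R$ has a $\zeta$-net with at most $(1+4/\zeta)^r$ points. Let $U(v)$ be
a net point nearest to $P(\cdot\mid v)$. Then
$\E\|P(\cdot\mid V)-U\|_1\le14\zeta$. By convexity, the same bound holds for
$P(\cdot\mid U)$. The two conditional laws are thus at mean distance at most
$28\zeta=1/10$. Finally, $H(U)\le r\log(1+4/\zeta)\le2^{C_3k}$.
\end{proof}

\begin{proposition}[The cost of one block]
\label{prop:block}
There are constants $\gamma,c_1,m_0>0$ such that the following holds for
$m\ge m_0$ and $\theta=\sqrt{C_1/m}$. Suppose that local projective measurements
of a finite-dimensional pure state have outcomes $(X,\omega_A)$ and
$(Y,\omega_B)$. Here $X,Y\in\{\pm1\}^m$, and $\omega_A,\omega_B$ are $32$nd roots
of unity. If
\[
 \ex(X)+\ex(Y)\le\gamma,\qquad
 \bigl|\E\,\omega_A\omega_Be^{\ii\theta\ip XY}\bigr|>\tfrac12,
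\]
then $I(X;\sB)+I(Y;\sA)>c_1\log m$.
\end{proposition}

\begin{proof}
Let $\gamma=1/(15C_2)$ and $c_1=1/(2C_3)$, and suppose that the conclusion fails.
Each phase adds at most $5$ bits of Holevo information. So Lemma~\ref{lem:label}
applies with $k=c_1\log m+5$. For large $m$, it gives a label with
$H(U)\le2^{5C_3}\sqrt m\le\gamma^2m$. By Lemma~\ref{lem:excess},
$\ex(X\mid U)+\ex(Y\mid U)\le3\gamma$.

Under the approximating law of Lemma~\ref{lem:label}, the two outcomes are
independent given $U$, and each has its true conditional law. For each value of
$U$, apply Lemma~\ref{lem:sources} with $f_A(x)=\E[\omega_A\mid X=x,U]$ and
$f_B(y)=\E[\omega_B\mid Y=y,U]$. The correlation under the true law is then at
most $\frac1{10}+\frac15+3C_2\gamma=\frac12$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $m=\lceil\max\{6400C_1,m_0\}\Delta^2\rceil$ and $\theta=\sqrt{C_1/m}$. For
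small $c$, we have $m\le n$. Cut out $D=\lfloor n/m\rfloor\ge n/(2m)$ consecutive
blocks of length $m$. Write $X_j$ for block $j$, and $X_{<j}$ and $X_{>j}$ for all
coordinates before and after it. We read $X$ from left to right and $Y$ from right
to left.

\emph{The state given the transcript.} Purify all local operations, and let each
party hold its input in uniform superposition. The operations are controlled on
the input registers, so measuring those registers at the end reproduces the
protocol on uniform inputs. Let $W$ consist of $T$ and the hidden bits, padded to
length $s$.

Given $W$, the final state is a pure state on Alice's registers $\sA$ and Bob's
registers $\sB$, which include the inputs. Its Schmidt rank is at most $2^q$.
Indeed, local isometries and projections onto classical messages do not increase
the rank, and sending a qubit at most doubles it. We may take $\sA$ and $\sB$ to
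be finite-dimensional, since only the Schmidt vectors and their projections onto
input values and finitely many rounded phases will matter. We obtain
\[
 I(X;\sB\mid W)\le q,\qquad I(Y;\sA\mid W)\le q .
\]

\emph{Choosing a block.} Put $W_j=(W,X_{<j},Y_{>j})$. Given $W_j$, with only the
indicated input coordinates measured, the state is still pure. Since $Y_{>j}$ is
obtained by measuring $\sB$, data processing and the chain rule give
\[
 \sum_jI(X_j;\sB\mid W_j)\le\sum_jI(X_j;\sB\mid W,X_{<j})\le q .
\]
Taking the blocks in reverse order gives $\sum_jI(Y_j;\sA\mid W_j)\le q$.

Let $\xi=\delta+\sqrt{s/n}$. By Lemma~\ref{lem:excess}, both $\ex(X\mid Y,W)$ and
$\ex(Y\mid X,W)$ are at most $\xi$. Removing conditioning can only decrease each
term of the excess bias. Since the blocks cover at least half of the coordinates,
\[
 \frac1D\sum_j\bigl(\ex(X_j\mid W_j)+\ex(Y_j\mid W_j)\bigr)\le4\xi .
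\]

Finally, let $Z=n-2\widehat d$, where $\widehat d$ is Bob's estimate. Then
$\E|Z-\ip XY|\le2\Delta$. Apply Markov's inequality three times, over a uniform
$j$ and the value of $W_j$. There are $j$ and a value of $W_j$ such that, in the
corresponding pure state,
\begin{align}
 I(X_j;\sB)+I(Y_j;\sA)&\le8q/D,\label{eq:info}\\
 \ex(X_j)+\ex(Y_j)&\le16\xi,\label{eq:bias}\\
 \E|Z-\ip XY|&\le8\Delta.\label{eq:acc}
\end{align}

\emph{Local phases.} The strings $X_{<j}$ and $Y_{>j}$ are now fixed. So Alice can
measure $e^{\ii\theta\ip{X_{>j}}{Y_{>j}}}$ together with $X_j$, and Bob can
measure $e^{\ii\theta(\ip{X_{<j}}{Y_{<j}}-Z)}$ together with $Y_j$. Round these
phases to the nearest $32$nd roots of unity $\omega_A$ and $\omega_B$. By
\eqref{eq:acc} and $\theta\le1/(80\Delta)$,
\[
 \E\bigl|\omega_A\omega_Be^{\ii\theta\ip{X_j}{Y_j}}-1\bigr|
 \le8\theta\Delta+\frac{2\pi}{32}<\frac3{10}.
\]
For small $c$, the right side of \eqref{eq:bias} is at most $\gamma$.
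Proposition~\ref{prop:block} and \eqref{eq:info} now give $8q/D>c_1\log m$. Hence
\[
 q\ge\frac{c_1}{16}\cdot\frac nm\log m
 =\Omega\!\left(\frac n{\Delta^2}\log\Delta\right).
\]
This proves Theorem~\ref{thm:lower}. Together with Theorem~\ref{thm:upper}, it
proves Theorem~\ref{thm:main}.\hfill$\square$

\subsection{Advantage}

\begin{corollary}[Error for every qubit budget]
\label{cor:curve}
Fix $\eps>0$. For $1\le q\le n$, the least worst-case expected error of a
common-output pure $\eps$-KHNP-QDP protocol with $q$ qubits is $\Theta(\Delta_q)$,
where
\[
 \Delta_q=\min\Bigl\{\sqrt n,\ \sqrt{(n/q)\log(2n/q)}\Bigr\}.
\]
\end{corollary}

\begin{proof}
Let $f(\Delta)=(n/\Delta^2)\log\Delta$, and let $t$ be a large constant. Note that
$1\le\sqrt{n/q}\le\Delta_q\le2n/q$.

If $t\Delta_q\le\sqrt n$, then $f(t\Delta_q)\le q(1+\log t)/t^2$, so
Theorem~\ref{thm:upper} attains error $t\Delta_q$ with $q$ qubits. Otherwise,
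classical randomized response has error $O(\sqrt n)=O(\Delta_q)$; a common-output
version is in the appendix of~\cite{AK26}.

If $\Delta_q\ge2t$, then $f(\Delta_q/t)\ge qt^2/(3+2\log t)$, so
Theorem~\ref{thm:lower} excludes error $\Delta_q/t$. Otherwise, a constant lower
bound suffices. Take adjacent inputs with distances $d$ and $d+1$. The output is
$\eps$-DP and $|\widehat d-d|+|\widehat d-d-1|\ge1$, so the two expected errors
sum to at least $e^{-\eps}$.
\end{proof}

\begin{corollary}[Qubits versus classical trusted resources]
\label{cor:ot}
Fix $\eps>0$. There is $c>0$ such that, for large $n$, every classical protocol
that is $(\eps,c)$-DP for honest-but-curious parties has expected error at least
$c\sqrt n$ on some input, even if it may use one of the following:
\begin{enumerate}
\item $cn$ ideal one-out-of-two bit oblivious transfers;
\item a trusted dealer of correlated randomness who gives Bob at most $cn$ bits;
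\item $cn$ message bits that are erased from both views.
\end{enumerate}
In contrast, for $1\le t\le n^{0.9}$, $O(t\log n)$ qubits give error
$O(\sqrt{n/t})$ under pure $\eps$-KHNP-QDP.
\end{corollary}

\begin{proof}
In each case the remaining messages belong to both views, so they are
$(\eps,c)$-DP in both inputs. Treat them as public, and simulate the resource with
hidden bits. For an oblivious transfer, the sender transmits both bits and the
receiver uses the chosen one. For the dealer, Alice samples both strings and
transmits Bob's. Erased bits are simply declared hidden. The joint law of inputs,
public messages, and output does not change. Apply Theorem~\ref{thm:lower} with
$q=0$, after halving its constant. The last statement follows from
Corollary~\ref{cor:curve}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Noncopyability and compression}

The advantage in~\cite{AK26} comes from messages that an honest receiver cannot
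keep. The prescribed-channel model of that paper grants the same property to
classical messages by definition, and it also admits constant error with $O(n)$
communication. At constant error, the two resources are therefore equally
efficient up to a constant factor.

Corollary~\ref{cor:ot} shows that they differ exponentially at larger error. Our
first message is both uncopyable and short. It is short because the amplitudes of
$\pi_y$ lie in a small space, although no classical message of $o(n)$ bits can do
the same job.

\subsection{Scope of the two bounds}

The upper bound, like that of~\cite{AK26}, is a statement about KHNP players. We
claim no privacy against a Bob who prepares a different first state, or against an
Alice who changes the statistics of her reply or aborts.

The lower bound does not use exact message preservation. It applies to every model
in which classical messages can be copied, including the retention-robust model
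of~\cite{AK26}. Its constant is very small and depends on $\eps$. We have not
determined the optimal dependence on $\eps$ as $\eps\to0$.

\section{Conclusion}
\label{sec:conclusion}

With free classical communication and fixed $\eps$, private Hamming distance with
error $\Delta$ costs $\Theta((n/\Delta^2)\log\Delta)$ qubits in the KHNP model.
The quantum advantage begins at logarithmically many qubits, while oblivious
transfer and erasure help only in linear quantities. It remains open whether one
quantum message suffices for $\Delta=o(\log n)$, and which other low-sensitivity
functions benefit from a sublinear number of qubits.

\end{document}
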